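# Minimax Rates for Min-Max-Regret Learning from High-Dimensional Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max-regret (MMR) learning uses samples from $K$ heterogeneous populations to control the regret on an unseen one. The guarantee of Mo, Tang, Xue, Liu and Zhu is informative only when both $K$ and the sample size $n$ per population exceed the dimension $p$. We show that neither requirement is intrinsic. For smooth and strongly convex risks, we sharpen the guarantee of the empirical MMR: the sampling error $\sqrt{p/n}$ becomes $p/n$, and the cost of unseen populations becomes free of $p$. For generalized linear models with a common covariate distribution, we construct an estimator with excess ex-ante regret of order
$$
\sqrt{\frac{\log K}{n}}+\Big(\frac{\log K}{K}\Big)^{1/\alpha}+\Big(\frac{p}{nK}\Big)^{2/(2+\alpha)},
$$
where $\alpha\ge1$ is the extreme value index of the regret profile. Thus the dimension enters only through the total sample size. This rate is minimax optimal, including its logarithms, whenever $K$ is at most polynomial in $n$ and in $p$.

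*Keywords:* Generalizability; Heterogeneous sub-populations; Hierarchical model; High dimension; Minimax lower bound; Minimax regret.

## 1 Introduction

Data collected from many hospitals, regions or demographic groups rarely follow one distribution. A predictor trained on such data should work for each observed source, and also for sources that contributed no data. The difficulty is greatest when every source supplies few observations relative to the number of features.

Robust learning usually addresses the first goal by minimizing a worst-case risk [24], negative explained variance [20] or regret [1]. Mo et al. [21] addressed the second. They draw the populations from a meta-distribution and distinguish the *ex-post* worst-case regret, over the $K$ observed populations, from the *ex-ante* worst-case regret, over all populations that could have been drawn. For a $p$-dimensional parameter, their main theorem bounds the excess ex-ante regret of the empirical MMR estimator by
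$$
\mathcal O_{\mathbb P}\left(\sqrt{\frac{p\log(n/p)+\log K}{n}}+\Big(\frac{p\log(K/p)}{K}\Big)^{1/\alpha}\right).\tag{1}
$$
This bound charges for the dimension twice: within each population, and again across populations. No lower bound is given there.

In this paper, we determine the cost of dimension when the risk has curvature, as it does in the linear and logistic regression examples of [21]. The table lists the rates. The first three rows concern the same estimator.

| Result | Setting | Sampling error | Cost of unseen populations |
|---|---|---|---|
| [21] | general loss | $\sqrt{(p\log(n/p)+\log K)/n}$ | $(p\log(K/p)/K)^{1/\alpha}$ |
| Corollary 4 | smooth, strongly convex risk | $\sqrt{\log K/n}+p/n$ | $(\log K/K)^{1/(1+\alpha)}$ |
| Corollary 4 | also common curvature | $\sqrt{\log K/n}+p/n$ | $(\log K/K)^{1/\alpha}$ |
| Theorem 5 | GLM, common covariates, $\alpha\ge1$ | $\sqrt{\log K/n}+(p/(nK))^{2/(2+\alpha)}$ | $(\log K/K)^{1/\alpha}$ |
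| Theorem 6 (lower bound) | linear regression, $K\le n^q$ | $\sqrt{\log K/n}+(p/(nK))^{2/(2+\alpha)}$ | $(\log(p\wedge K)/K)^{1/\alpha}$ |

For example, if $\alpha=2$ and $p=n=K$, then (1) gives no information, while the minimax rate is $\sqrt{\log n/n}$. We impose no sparsity or low-rank structure. The only condition on how the meta-distribution spreads its mass is that of [21]. Some restriction on the loss is necessary: under the hypotheses of [21] alone, the complexity factor in the second term of (1) cannot be removed (Proposition 7).

Section 2 sets up the problem and discusses related results. Section 3 studies the geometry of the generalized linear model (GLM) and introduces our estimator. Section 4 states the upper and lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 The Min-Max-Regret (MMR) Framework

Given a loss $\ell_\theta(Z)$ with $\theta\in\Theta$, define the risk and regret on a population $\mathbb P$ by
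$$
R^\dagger(\theta,\mathbb P)=\mathbb E_{\mathbb P}\ell_\theta(Z),\qquad R(\theta,\mathbb P)=R^\dagger(\theta,\mathbb P)-\inf_{\beta\in\Theta}R^\dagger(\beta,\mathbb P).
$$
Norms are Euclidean, and $\mathbb B(a,r)$ is the closed ball with center $a$ and radius $r$.

### 2.1 Robust Hierarchical Model

We use the model of [21]. The populations $\mathbb P^{(1)},\dots,\mathbb P^{(K)}$ are drawn independently from a meta-distribution $\mathfrak M$ with support $\mathcal P$. Given the populations, we observe independent IID samples of sizes $n_k\ge n$ from them. The testing population can be any member of $\mathcal P$. The two criteria are
$$
\mathcal R_{\rm post}(\theta)=\max_{k\le K}R(\theta,\mathbb P^{(k)}),\qquad \mathcal R_{\rm ante}(\theta)=\sup_{\mathbb P\in\mathcal P}R(\theta,\mathbb P).
$$
Their minima over $\Theta$ satisfy $\mathcal R^\star_{\rm post}\le\mathcal R^\star_{\rm ante}$. Let $\theta^\star$ be the ex-ante minimizer.

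**Assumption 1 (Curvature).** The set $\Theta\subseteq\mathbb B(0,B)\subset\mathbb R^p$ is convex and compact. For each $\mathbb P\in\mathcal P$, the risk is $\lambda$-strongly convex on $\Theta$ with an $L$-Lipschitz gradient, and this gradient vanishes at some $\beta(\mathbb P)\in\Theta$.

**Condition 1 (Regret Profile).** There are $\alpha,\nu>0$ such that, for all $\theta\in\Theta$ and $0<s\le1$,
$$
\mathfrak M\big\{R(\theta,\mathbb P)\ge\mathcal R_{\rm ante}(\theta)-\nu s^{1/\alpha}\big\}\ge s .
$$

For bounded regrets, this is the locally sub-Weibull condition of [21, Condition 3], up to the value of $\nu$. Indeed, $v/2\le1-e^{-v}\le v$ on $[0,1]$, and enlarging $\nu$ covers all $s$ bounded away from zero.

Throughout, $K\ge3$, $n\ge2$, $t\ge0$, $\beta_k=\beta(\mathbb P^{(k)})$, and
$$
\zeta=\log K+t .
$$
The constants $C,c>0$ may depend on the constants in the assumptions and conditions, and on the function $\mathcal A$ of Section 3. They never depend on $p,n,K$ or $t$.

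### 2.2 Empirical MMR

With $\mathbb P^{(k)}_{n_k}$ the empirical distribution of the $k$-th sample, the empirical MMR estimator is
$$
\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \max_{k\le K}R\big(\theta,\mathbb P^{(k)}_{n_k}\big).\tag{2}
$$

### 2.3 Relationships with Existing Results

**Minimax regret.** Agarwal and Zhang [1] obtain fast rates when one predictor has small regret on all populations. Stochastic approximation [28] gives $n^{-1/2}$ rates in terms of a bound on the norm of the loss gradient, which is typically of order $\sqrt p$ in regression. Zhang, Huang and Imai [29] treat multisite treatment effects. These works concern a specified family of populations or its mixtures. Dwork, Hu and Shao [10] characterize how many random domains suffice in classification, where a small fraction of test domains may be failed.

**Scenario optimization.** Replacing $\mathcal P$ by a random sample is a scenario approximation [6]. Conditions like Condition 1 give dimension-dependent bounds on worst-case violations and optimal values [14, 22]. Lauer [16] gives margin-based bounds on violation probabilities in high dimension. The general case of Theorem 3 combines such a margin bound, proved by the PAC-Bayes method of [19], with a localization argument. The common-curvature case needs a different idea, Proposition 1.

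**Enclosing balls and supports.** Under the square loss, MMR is a minimal enclosing ball problem [21]. Core-sets [2] and sampling under stability [8] give dimension-free algorithms when the points are observed exactly, and Henze [13] derives limit laws in fixed dimension. Estimation of a support from noisy points is studied in [4, 12]. We are not aware of an earlier ex-ante guarantee for this model that allows $p\gg\max(n,K)$, or of a matching lower bound.

## 3 MMR for the Generalized Linear Model

### 3.1 Regret under Common Curvature

**Assumption 2 (Common Curvature).** For all $\mathbb P,\mathbb P'\in\mathcal P$, the difference $R^\dagger(\cdot,\mathbb P)-R^\dagger(\cdot,\mathbb P')$ is affine. Moreover, $\mathbb B(\theta^\star,2\rho)\subseteq\Theta$ for some $\rho>0$.

Under Assumptions 1 and 2, the risk equals $A(\theta)-\langle\mu(\mathbb P),\theta\rangle$ up to a constant, for a single function $A$, and $\mu(\mathbb P)=\nabla A(\beta(\mathbb P))$. As in [21], the regret is then a Bregman divergence:
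$$
R(\theta,\mathbb P)=D(\theta,\beta(\mathbb P)),\qquad D(\theta,b)=A(\theta)-A(b)-\langle\nabla A(b),\theta-b\rangle .
$$
The main example has data $Z=(X,Y)$ and loss $\ell_\theta(Z)=\mathcal A(X^\top\theta)-YX^\top\theta$.

**Assumption 3 (Regular GLM).** The function $\mathcal A$ is twice continuously differentiable with $0<\mathcal A''\le\sigma$. Under each $\mathbb P\in\mathcal P$, we have $\|Y\|_{\psi_2}\le\sigma$, and every unit vector $v$ satisfies $\|X^\top v\|_{\psi_2}\le\sigma$ and $\mathbb E(X^\top v)^2\ge1/\sigma$. All populations have the same, unknown, distribution of $X$.

This covers linear and logistic regression and allows misspecification. Here $A(\theta)=\mathbb E\mathcal A(X^\top\theta)$ and $\mu(\mathbb P)=\mathbb E_{\mathbb P}(XY)$. A common covariate distribution is also used in the GLM geometry and the simulations of [21].

Condition 1 can hold with $\alpha$ free of $p$. For instance, $\alpha=d$ works if $\beta(\mathbb P)$ is an unknown Lipschitz function of a uniform variable on $[0,1]^d$, even when these coefficients span $\mathbb R^p$.

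### 3.2 Geometric Characterization

Identify $\mathfrak M$ with the law of $\beta=\beta(\mathbb P)$, and let $\mathcal B$ be the closure of $\{\beta(\mathbb P):\mathbb P\in\mathcal P\}$. A point $b\in\mathcal B$ is a *worst case at* $\theta$ if $D(\theta,b)=\mathcal R_{\rm ante}(\theta)$. It is *exposed* if it is a worst case at some $\theta\in\mathbb B(\theta^\star,\rho)$. Let $\mathcal E$ be the set of exposed points.

**Proposition 1 (Characterization of Exposed Coefficients).** *Suppose Assumptions 1, 2 and Condition 1 hold. Let $b$ be a worst case at $\theta_0\in\mathbb B(\theta^\star,\rho)$. Let $0<\pi\le1$ and $\tau=\nu\pi^{1/\alpha}$. Then there is a probability measure $\mathfrak Q$ with $d\mathfrak Q/d\mathfrak M\le1/\pi$ such that*
$$
\mathbb E_{\mathfrak Q}\big[\mathcal R_{\rm ante}(\theta_0)-D(\theta_0,\beta)\big]\le\tau,\qquad
\big\|\mathbb E_{\mathfrak Q}\nabla A(\beta)-\nabla A(b)\big\|\le\frac\tau\rho,\qquad
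\mathbb E_{\mathfrak Q}\|\beta-b\|^2\le\frac{4B\tau}{\lambda\rho}.
$$

Condition 1 concerns only scalar regret values, but it forces mass of order $\pi$ within distance $O(\sqrt\tau)$ of every exposed point. Hence $\mathcal E$ has a net whose size does not depend on $p$. In addition, the mean of $\mathfrak Q$ is accurate to order $\tau$, which is much smaller than $\sqrt\tau$. This permits pooling over many populations with little bias.

### 3.3 Algorithm

The estimator first learns a small parameter set and then runs the empirical MMR on it. For $1\le m\le K$, put
$$
z_m=\frac{p+m\zeta}{nm},\qquad\omega_m=\sqrt{z_m}+z_m .
$$

**Algorithm 1 (Anchored MMR).** Take two disjoint folds of size $\lfloor n/2\rfloor$ from each sample.

1. Let $\widehat\mu_k$ be the average of $XY$ over the first fold of sample $k$. Let $\widehat A(\theta)$ be the average of $\mathcal A(X^\top\theta)$ over all first folds.
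2. Choose *anchors* $a_1,\dots,a_K\in\mathbb R^p$ that minimize
$$
\max_k\|a_k\|+\max_{\emptyset\ne S\subseteq\{1,\dots,K\}}\frac1{\omega_{|S|}}\Big\|\frac1{|S|}\sum_{k\in S}(\widehat\mu_k-a_k)\Big\|.
$$
3. Let $H_0$ be the set of averages of $\lceil n/\zeta\rceil$ anchors, with repetition allowed. Set $\widehat\Theta=\widehat\beta(H_0)$, where $\widehat\beta(\mu)\in\operatorname{argmin}_{\theta\in\Theta}\{\widehat A(\theta)-\langle\mu,\theta\rangle\}$.
4. Solve (2) on the second folds, with $\widehat\Theta$ replacing $\Theta$ both in the outer minimization and in the definition of regret. Output the solution $\widehat\theta_{\rm anc}$.

The algorithm does not use $\alpha$, $\nu$ or $\rho$. When $p\gg n$, an individual anchor need not be close to $\mu_k=\mu(\mathbb P^{(k)})$. However, large averages of anchors are accurate, and the convex hull of $K$ bounded vectors has Gaussian width $O(\sqrt{\log K})$ in every dimension.

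## 4 Theoretical Properties

### 4.1 Ex-Post MMR Guarantee

**Condition 2 (Loss Increments).** The loss is continuous in $\theta$. Under each $\mathbb P\in\mathcal P$, it satisfies $\|\ell_\theta(Z)-\ell_{\theta'}(Z)\|_{\psi_1}\le\sigma\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.

Lemma A.3 verifies this condition, and the curvature bounds in Assumption 1, for regular GLMs. That verification does not need a common covariate distribution.

**Theorem 2 (Excess Ex-Post Regret).** *Under Assumption 1 and Condition 2, conditionally on the populations, with probability at least $1-e^{-t}$,*
$$
\mathcal R_{\rm post}(\widehat\theta)-\mathcal R^\star_{\rm post}\le C\left\{\sqrt{\frac{\mathcal R^\star_{\rm post}\,\zeta}{n}}+\frac{p+\zeta}{n}\right\}.
$$

In [21], the rate $p/n$ is reached, up to logarithms, only when the populations are nearly homogeneous. In Theorem 2, heterogeneity multiplies $\zeta$ but not $p$.

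### 4.2 Ex-Ante MMR Guarantee

The next result converts any ex-post guarantee, for any estimator, into an ex-ante guarantee.

**Theorem 3 (From Ex-Post to Ex-Ante).** *Suppose Assumption 1 and Condition 1 hold. With probability at least $1-e^{-t}$, simultaneously for all $\theta\in\Theta$,*
$$
\mathcal R_{\rm ante}(\theta)-\mathcal R^\star_{\rm ante}\le C\big\{\mathcal R_{\rm post}(\theta)-\mathcal R^\star_{\rm post}+r_{\rm ante}\big\},
\qquad
r_{\rm ante}=\begin{cases}(\zeta/K)^{1/(1+\alpha)}&\text{in general},\\ (\zeta/K)^{1/\alpha}&\text{under Assumption 2}.\end{cases}
$$

Combining Theorems 2 and 3 gives the following.

**Corollary 4 (Empirical MMR).** *Under Assumption 1 and Conditions 1 and 2, with probability at least $1-2e^{-t}$,*
$$
\mathcal R_{\rm ante}(\widehat\theta)-\mathcal R^\star_{\rm ante}\le C\left\{\sqrt{\frac{\mathcal R^\star_{\rm ante}\,\zeta}{n}}+\frac{p+\zeta}{n}+r_{\rm ante}\right\}.
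$$

Under Assumption 2, this improves both terms of (1). Without it, $r_{\rm ante}$ improves the second term once $p$ exceeds about $K^{1/(1+\alpha)}$. Our main result also removes the requirement $n\gg p$.

**Theorem 5 (Anchored MMR).** *Under Assumptions 1–3 and Condition 1, with probability at least $1-8e^{-t}$,*
$$
\mathcal R_{\rm ante}(\widehat\theta_{\rm anc})-\mathcal R^\star_{\rm ante}\le C\left\{\sqrt{\frac\zeta n}+\Big(\frac\zeta K\Big)^{1/\max(\alpha,1)}+\Big(\frac p{nK}\Big)^{2/(2+\alpha)}\right\}.
$$

In particular, the estimator is consistent whenever $K\to\infty$, $\log K=o(n)$ and $p=o(nK)$.

### 4.3 Minimax Lower Bounds

Consider the linear model $Y=X^\top\beta+\varepsilon$, where $X$ is uniform on $\{\pm1\}^p$, $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$, and $\|\beta\|\le1$. Take $\Theta=\mathbb B(0,2)$, $n_k=n$ and the square loss, so that the regret is $\|\theta-\beta\|^2$. This is twice the GLM regret for $\mathcal A(s)=s^2/2$. Assumptions 1–3 hold with numerical constants and $\rho=1/2$. Let $\mathcal M_\alpha$ be the class of meta-distributions in this model that satisfy Condition 1 with $\nu=9\cdot8^{1/\alpha}$.

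**Theorem 6 (Lower Bounds).** *Fix $\alpha>0$ and $q\ge1$. There are $c,K_0>0$, depending only on $(\alpha,q)$, such that the following hold for $p\ge2$ and $K\ge K_0$.*

*(a) If $K\le n^q$, then for every estimator $\bar\theta$ there is an $\mathfrak M\in\mathcal M_\alpha$ under which, with probability at least $1/6$,*
$$
\mathcal R_{\rm ante}(\bar\theta)-\mathcal R^\star_{\rm ante}\ge c\left\{\sqrt{\frac{\log K}n}+\Big(\frac{\log(p\wedge K)}K\Big)^{1/\alpha}+\Big(1\wedge\frac p{nK}\Big)^{2/(2+\alpha)}\right\}.
$$

*(b) For every estimator $\bar\theta$ there are $\beta_1,\dots,\beta_K$ under which, with probability at least $1/6$,*
$$
\mathcal R_{\rm post}(\bar\theta)-\mathcal R^\star_{\rm post}\ge c\min\Big\{1,\sqrt{\log K/n}+p/n\Big\}.
$$

Theorems 5 and 6(a) determine the ex-ante minimax rate up to constants when $\alpha\ge1$ and $K_0\le K\le\min(n,p)^q$. Theorems 2 and 6(b) show that the empirical MMR is minimax optimal ex post. The two problems are separated: ex-post learning over arbitrary populations requires $p=o(n)$, while ex-ante learning under Condition 1 requires only $p=o(nK)$.

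The last result explains why an assumption beyond those of [21] is needed.

**Proposition 7 (Losses without Curvature).** *For $16\le N\le K$, there is a family of problems satisfying Conditions 1, 3 and 4 of [21], with complexity $\mathfrak C=N$ and no sampling error, on which every $\Theta$-valued estimator has worst-case probability at least $1/2$ of an excess ex-ante regret of at least $(N/(400K))^{1/\alpha}$.*

## 5 Summary

Curvature removes the dimension from the cost of generalizing to unseen populations. For a GLM with common covariates, the remaining cost of dimension can be shared among all $K$ samples, and the resulting rate is optimal in the range stated above.

Several questions remain. Algorithm 1 involves exponentially many subsets and candidates, and we do not claim a polynomial-time implementation. We have not determined the optimal exponent without common curvature. Theorem 5 is not shown to be sharp for $\alpha<1$ or for $K$ superpolynomial in $n$, and a logarithmic gap remains when $\log p=o(\log K)$.

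# Supplementary Material

Write $F=\mathcal R_{\rm ante}$, $F^\star=\mathcal R^\star_{\rm ante}$, $F_K=\mathcal R_{\rm post}$ and $R_k=R(\cdot,\mathbb P^{(k)})$. Assumption 1 gives
$$
\frac\lambda2\|\theta-\beta(\mathbb P)\|^2\le R(\theta,\mathbb P)\le\frac L2\|\theta-\beta(\mathbb P)\|^2,\qquad\|\nabla R(\theta,\mathbb P)\|\le2LB .
$$
In particular, regrets are bounded. In each upper bound we may therefore assume that the claimed rate is below a sufficiently small constant.

## A Auxiliary Results

For $T\subset\mathbb R^d$ and $a\in\{1,2\}$, let
$$
\gamma_a(T)=\inf\ \sup_{v\in T}\ \sum_{j\ge0}2^{j/a}\operatorname{dist}(v,T_j),
$$
where the infimum is over $T_j\subseteq T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. We use four facts.

- Volumetric nets give $\gamma_a(T)\le Cd^{1/a}\operatorname{diam}T$.
- An $l$-Lipschitz map multiplies $\gamma_a$ by at most $l$.
- For finite $T$, we have $\gamma_1(T)\le C\sqrt{\log|T|}\,\gamma_2(T)$, since one may take $T_j=T$ once $2^{2^j}\ge|T|$.
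- The majorizing measure theorem [25] gives $\gamma_2(T)\le C\,\mathbb E\sup_{v\in T}\langle g,v\rangle$ for a standard Gaussian vector $g$.

**Lemma A.1 (Chaining).** *Let $Z_1,\dots,Z_N$ be independent, and put $\mathbb Gf=N^{-1}\sum_i\{f(Z_i)-\mathbb Ef(Z_i)\}$. Suppose $f_v$ is continuous in $v\in T$ and $\|f_v(Z_i)-f_{v'}(Z_i)\|_{\psi_1}\le C\|v-v'\|$. Put $\omega(z)=\sqrt z+z$. For $y\ge1$, with probability at least $1-e^{-y}$,*
$$
\sup_{v,v'\in T}|\mathbb G(f_v-f_{v'})|\le C\Big\{\frac{\gamma_2(T)}{\sqrt N}+\frac{\gamma_1(T)}N+\omega\Big(\frac yN\Big)\operatorname{diam}T\Big\}\le C\,\omega\Big(\frac{d+y}N\Big)\operatorname{diam}T .
$$

This is [9, Theorem 3.5], whose mixed-tail hypothesis follows from Bernstein's inequality [27].

**Lemma A.2 (Localization).** *Let $G\le F$ be $\lambda$-strongly convex on $\Theta$. Suppose that, for some $\epsilon\ge0$ and $\Lambda\ge\lambda$,*
$$
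F(\theta)-G(\theta)\le\epsilon+\Lambda\|\theta-\theta^\star\|^2\quad\text{for all }\theta\in\Theta.\tag{3}
$$
*Then $F(\theta)-F^\star\le C\{(G(\theta)-F^\star)_++\epsilon\}$ on $\Theta$, where $C$ depends only on $\Lambda/\lambda$.*

*Proof.* Let $u=\theta-\theta^\star$ and $s=\lambda/(8\Lambda)$. By (3), strong convexity and $G(\theta^\star)\le F^\star$,
$$
F^\star-\epsilon-\Lambda s^2\|u\|^2\le G(\theta^\star+su)\le(1-s)F^\star+sG(\theta)-\tfrac\lambda2s(1-s)\|u\|^2 .
$$
Hence $\frac\lambda4\|u\|^2\le G(\theta)-F^\star+\epsilon/s$. Substitute this into (3). ∎

**Lemma A.3 (Regular GLMs).** *Let $\Theta\subseteq\mathbb B(0,B)$ be convex and compact. Under Assumption 3, Condition 2 holds after enlarging $\sigma$, and $cI\preceq\nabla^2A\preceq CI$ on $\Theta$. If $(p+\zeta)/(nK)$ is sufficiently small, then with probability at least $1-2e^{-t}$,*
$$
\nabla^2\widehat A\succeq cI\ \text{ on }\Theta,\qquad\sup_\Theta\|\nabla\widehat A-\nabla A\|\le C\sqrt{(p+\zeta)/(nK)} .
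$$

*Proof.* A product of two sub-Gaussian variables is sub-exponential. Condition 2 therefore follows from
$$
|\ell_\theta-\ell_{\theta'}|\le|X^\top(\theta-\theta')|\,\big\{|\mathcal A'(0)|+\sigma|X^\top\theta|+\sigma|X^\top\theta'|+|Y|\big\}.
$$
For the same reason, Lemma A.1 applies to $\mathcal A'(X^\top\theta)X^\top v$, indexed by $(\theta,v)\in\Theta\times\mathbb B(0,1)$. This function vanishes at $v=0$, so taking $y=\zeta$ gives the gradient bound. The upper Hessian bound follows from $\mathcal A''\le\sigma$.

For the lower bounds, let $\chi(s)=\min\{1,(U+1-|s|)_+\}$ and
$$
f_{\theta,v}=\chi(X^\top\theta)\min\{(X^\top v)^2,U^2\}.
$$
For a sufficiently large constant $U$, Cauchy–Schwarz and the tail bounds give $\mathbb Ef_{\theta,v}\ge1/(2\sigma)$ for all $\theta\in\Theta$ and unit $v$. Also,
$$
\mathcal A''(X^\top\theta)(X^\top v)^2\ge f_{\theta,v}\min_{|s|\le U+1}\mathcal A''(s).
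$$
This bounds $\nabla^2A$ from below. The increments of $f$ are at most $U^2|X^\top(\theta-\theta')|+2U|X^\top(v-v')|$, and $f_{\theta,0}=0$. By Lemma A.1, the empirical mean of $f_{\theta,v}$ is at least $1/(4\sigma)$, uniformly over $\theta$ and unit $v$. This bounds $\nabla^2\widehat A$ from below. ∎

## B Proof of Proposition 1

Let $W=\{w:0\le w\le1/\pi,\ \mathbb E_{\mathfrak M}w=1\}$, a convex and weakly compact subset of $L^2(\mathfrak M)$. Define
$$
\phi(w,\theta)=\mathbb E_{\mathfrak M}\big[w(\beta)\{D(\theta,\beta)-D(\theta,b)\}\big].
$$
This function is linear in $w$ and affine in $\theta$. For each $\theta$, the normalized indicator of the event in Condition 1, with $s=\pi$, belongs to $W$ and gives
$$
\phi(w,\theta)\ge F(\theta)-\tau-D(\theta,b)\ge-\tau .
$$
By the minimax theorem [23], a single $w\in W$ satisfies $\phi(w,\cdot)\ge-\tau$ on all of $\Theta$. Put $d\mathfrak Q=w\,d\mathfrak M$. Evaluation at $\theta_0$ proves the first claim.

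Since $b$ is a worst case at $\theta_0$, we have $\phi(w,\theta_0)\le0$. Since $\mathbb B(\theta_0,\rho)\subseteq\Theta$, the gradient of the affine function $\phi(w,\cdot)$ has norm at most $\tau/\rho$. That gradient is $\nabla A(b)-\mathbb E_{\mathfrak Q}\nabla A(\beta)$, which proves the second claim. Finally,
$$
\frac\lambda2\mathbb E_{\mathfrak Q}\|\beta-b\|^2\le\mathbb E_{\mathfrak Q}D(b,\beta)=\phi(w,b)\le\frac\tau\rho\|b-\theta_0\|\le\frac{2B\tau}\rho.\qquad∎
$$

## C Proof of Theorem 2

We may assume $z=(p+\zeta)/n\le1$. Let $\theta^\circ$ minimize $F_K$, and let $\mathbb G_k$ be the centered empirical mean of sample $k$.

For each $k$, each center $\theta_0\in\{\theta^\circ,\beta_k\}$ and each $j\ge0$, apply Lemma A.1 on $\Theta\cap\mathbb B(\theta_0,2^j\sqrt z)$ with $y=\zeta+2+j$. The resulting bound is $C2^j(j+2)z$. Outside the $(j-1)$-th ball, $\|\theta-\theta_0\|^2\ge4^{j-1}z$. Since $\sup_j\{C2^j(j+2)-\lambda4^{j-1}/8\}<\infty$, we obtain
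$$
|\mathbb G_k(\ell_\theta-\ell_{\theta_0})|\le\frac\lambda8\|\theta-\theta_0\|^2+Cz\quad\text{for all }\theta\in\Theta.\tag{4}
$$
Apply the lemma also to the two-point set $\{\theta^\circ,\beta_k\}$, with $y=\zeta+2$. Since $\frac\lambda2\|\theta^\circ-\beta_k\|^2\le\mathcal R^\star_{\rm post}$,
$$
|\mathbb G_k(\ell_{\theta^\circ}-\ell_{\beta_k})|\le C\sqrt{\mathcal R^\star_{\rm post}\zeta/n}.\tag{5}
$$
The total failure probability is at most $3K\sum_{j\ge0}e^{-\zeta-2-j}\le e^{-t}$.

The error of the empirical regret decomposes as
$$
R(\theta,\mathbb P^{(k)}_{n_k})-R_k(\theta)=\mathbb G_k(\ell_\theta-\ell_{\theta^\circ})+\mathbb G_k(\ell_{\theta^\circ}-\ell_{\beta_k})+\sup_{b\in\Theta}\big\{\mathbb G_k(\ell_{\beta_k}-\ell_b)-R_k(b)\big\}.
$$
By (4) with center $\beta_k$, the supremum lies in $[0,Cz]$. By (4) and (5), the whole error is at most $\epsilon+\frac\lambda8\|\theta-\theta^\circ\|^2$ in absolute value, where $\epsilon=C\{\sqrt{\mathcal R^\star_{\rm post}\zeta/n}+z\}$.

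Let $E=F_K(\widehat\theta)-F_K(\theta^\circ)$. The definition of $\widehat\theta$ and the strong convexity of $F_K$ give
$$
E\le2\epsilon+\tfrac\lambda8\|\widehat\theta-\theta^\circ\|^2\le2\epsilon+E/4 .
$$
Thus $E\le8\epsilon/3$. ∎

## D Proof of Theorem 3

Since $\mathcal R^\star_{\rm post}\le F^\star$, Lemma A.2 reduces the theorem to proving (3) for $G=F_K$, with $\epsilon=Cr_{\rm ante}$ and $\Lambda\le C$. Write $u=\theta-\theta^\star$.

### D.1 General Curvature

Put $r=(\zeta/K)^{1/(1+\alpha)}\in[1/K,1]$ and $g_{\mathbb P}=\nabla R(\theta^\star,\mathbb P)$. The linearization $l_{\mathbb P}(u)=R(\theta^\star,\mathbb P)+\langle g_{\mathbb P},u\rangle$ satisfies
$$
l_{\mathbb P}(u)\le R(\theta,\mathbb P)\le l_{\mathbb P}(u)+\tfrac L2\|u\|^2 .
$$
Let $\mathcal G=\{r,2r,\dots,Jr\}^2$, where $J\le CK$ is large enough that $Jr$ bounds all regrets and $4B^2$. For $(a,\delta)\in\mathcal G$ and $w\in\mathbb R^p$, define
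$$
\mathcal S(w)=\{\mathbb P:R(\theta^\star,\mathbb P)+\delta\langle g_{\mathbb P},w\rangle>a+\delta\}.
$$
Since $1-(1-e^{-1})s\le e^{-s/2}$ on $[0,1]$,
$$
\mathbb E\exp\Big\{\frac K2\mathfrak M(\mathcal S(w))-\sum_k\mathbf 1\{\mathbb P^{(k)}\in\mathcal S(w)\}\Big\}\le1 .
$$
Average this over $\mathcal G$ and over $w\sim\mathcal N(0,s_0^2I)$, where $s_0^{-2}=2(2LB)^2\log K$. Apply Markov's inequality and the variational formula $\mathbb E_Qf\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^f$ [3]. With probability at least $1-e^{-t}$, for all $(a,\delta)\in\mathcal G$ and $v\in\mathbb R^p$,
$$
\frac K2\mathbb E_w\mathfrak M(\mathcal S(w))\le\sum_k\Pr\nolimits_w\{\mathbb P^{(k)}\in\mathcal S(w)\}+\frac{\|v\|^2}{2s_0^2}+t+\log|\mathcal G|,\tag{6}
$$
where now $w\sim\mathcal N(v,s_0^2I)$.

Given $\theta$, take the smallest grid values $a\ge F_K(\theta)$ and $\delta\ge\|u\|^2$. Set $v=u/\delta$, so that $\|v\|^2\le1/r$. Each training population has $l_{\mathbb P^{(k)}}(u)\le a$. By the Gaussian tail bound, it belongs to $\mathcal S(w)$ with probability at most $1/K$. Any population with $l_{\mathbb P}(u)>a+\delta$ belongs to $\mathcal S(w)$ with probability at least $1/2$. Hence (6) gives
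$$
\mathfrak M\{l_{\mathbb P}(u)>a+\delta\}<\frac{C_1\zeta}{Kr}=C_1r^\alpha .
$$
We may assume $C_1r^\alpha\le1$. Condition 1 with $s=C_1r^\alpha$ then provides a population with both $l_{\mathbb P}(u)\le a+\delta$ and $R(\theta,\mathbb P)\ge F(\theta)-Cr$. Therefore
$$
F(\theta)\le F_K(\theta)+Cr+(1+L/2)\|u\|^2,
$$
which is (3). ∎

### D.2 Common Curvature

**Lemma D.1.** *Suppose Assumptions 1, 2 and Condition 1 hold. Let $\zeta\le K/2$ and $r_0=(\zeta/K)^{1/\alpha}$.*

*(a) The set $\mathcal E$ has a deterministic $C\sqrt{r_0}$-net $b_1,\dots,b_J\in\mathcal E$ with $J\le K$.*

*(b) With probability at least $1-e^{-t}$, whenever $b$ is a worst case at some $\theta\in\mathbb B(\theta^\star,\rho)$, there is a $k$ with*
$$
\|\beta_k-b\|\le C\sqrt{r_0},\qquad R_k(\theta)\ge F(\theta)-C(r_0+\|\theta-\theta^\star\|^2).
$$

*Proof.* Put $\eta=\zeta/K$, $\tau=\nu(2\eta)^{1/\alpha}$ and $\delta^2=16B\tau/(\lambda\rho)$. Let $b$ be a worst case at $\theta\in\mathbb B(\theta^\star,\rho)$, and define
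$$
N(b,\theta)=\{\beta:\|\beta-b\|\le\delta,\ D(\theta,\beta)\ge F(\theta)-4\tau\}.
$$
Proposition 1 with $\pi=2\eta$ and Markov's inequality give $\mathfrak Q(N(b,\theta))\ge1/2$. Thus $\mathfrak M(N(b,\theta))\ge\eta$.

Choose a maximal set $b_1,\dots,b_J\in\mathcal E$ with pairwise distances greater than $2\delta$. The balls $\mathbb B(b_j,\delta)$ are disjoint and have mass at least $\eta$. So $J\le1/\eta\le K$, which proves (a).

For (b), define the deterministic sets
$$
T_j(y)=\{\beta\in\mathbb B(b_j,3\delta):D(\theta^\star,\beta)\ge y\},\qquad y_j=\sup\{y:\mathfrak M(T_j(y))\ge\eta\}.
$$
Continuity from above gives $\mathfrak M(T_j(y_j))\ge\eta$. Except with probability $Je^{-K\eta}\le e^{-t}$, each $T_j(y_j)$ contains a training coefficient.

Given $(b,\theta)$, choose $j$ with $\|b-b_j\|\le2\delta$, so that $N(b,\theta)\subseteq\mathbb B(b_j,3\delta)$. The function $D(\cdot,\beta)-D(\cdot,b)$ is affine, with gradient norm at most $L\|\beta-b\|$. Every $\beta\in N(b,\theta)$ therefore satisfies
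$$
D(\theta^\star,\beta)\ge D(\theta^\star,b)-4\tau-L\delta\|u\|,
$$
and so $y_j$ is at least the right-hand side. A training coefficient $\beta_k\in T_j(y_j)$ has $\|\beta_k-b\|\le5\delta$. Using the affine property again,
$$
D(\theta,\beta_k)-D(\theta,b)\ge D(\theta^\star,\beta_k)-D(\theta^\star,b)-5L\delta\|u\|\ge-4\tau-6L\delta\|u\|.
$$
Since $\tau+\delta^2\le Cr_0$, this proves (b). ∎

Lemma D.1(b) proves (3) for $\|u\|\le\rho$. For $\|u\|>\rho$, it follows from $F-F_K\le C\le C\|u\|^2/\rho^2$. This completes the proof of Theorem 3. ∎

## E Proof of Theorem 5

Let $r$ be the expression in braces in the theorem, which we assume to be sufficiently small. Work on the events of Lemmas A.3 and D.1. There, $\widehat\beta$ is $C$-Lipschitz by strong convexity. Put
$$
H=\operatorname{conv}\{a_1,\dots,a_K\},\qquad m=\Big\lceil\sqrt{K\zeta}+K\Big(\frac p{nK}\Big)^{\alpha/(2+\alpha)}\Big\rceil .
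$$
The integer $m$ is used only in the analysis. It satisfies $4\zeta\le m\le K/2$ and
$$
(m/K)^{2/\alpha}+(\zeta/m)^2+\omega_m^2+r_0\le Cr.\tag{7}
$$

**Step 1: Averages of anchors are accurate.** Condition on the populations. For each nonempty $S$, apply Lemma A.1 to $YX^\top v$, $\|v\|\le1$, on the first folds indexed by $S$, with $y=2|S|\zeta$. Except with probability $\sum_{j\ge1}K^je^{-2j\zeta}\le e^{-t}$, all $S$ satisfy
$$
\Big\|\frac1{|S|}\sum_{k\in S}(\widehat\mu_k-\mu_k)\Big\|\le C\omega_{|S|}.
$$
Also $\|\mu_k\|\le C$. The objective in step 2 of the algorithm is thus at most $C$ at $a_k=\mu_k$, and hence at its minimizer. It follows that $\max_k\|a_k\|\le C$ and that every $m$-subset average of $a_k-\mu_k$ has norm at most $C\omega_m$.

Probability vectors with entries at most $1/m$ are mixtures of uniform distributions on $m$-subsets. Every such vector $\xi$ therefore satisfies
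$$
\Big\|\sum_k\xi_k(a_k-\mu_k)\Big\|\le C\omega_m.\tag{8}
$$
By Maurey's sampling argument [15], an average of $M$ independent draws from a distribution on the anchors has mean squared error at most $C/M$. Hence
$$
H_0\text{ is a }C\sqrt{\zeta/n}\text{-net of }H.\tag{9}
$$

**Step 2: The hull approximates all exposed populations.** Fix a net point $b_j$ from Lemma D.1. Let $w=d\mathfrak Q/d\mathfrak M$ be the density from Proposition 1 with $\pi=2m/K$ and $\tau=\nu\pi^{1/\alpha}$. The IID vectors $V_k=w(\beta_k)\{\mu_k-\nabla A(b_j)\}$ satisfy
$$
\|\mathbb EV_k\|\le C\tau,\qquad\mathbb E\|V_k\|^2\le C\tau/\pi,\qquad\|V_k\|\le C/\pi .
$$
Bernstein's inequality in Hilbert space [11] states that an average of $K$ centered IID vectors, with norm at most $U$ and second moment at most $v$, has norm at most $C(\sqrt{v\zeta/K}+U\zeta/K)$ with probability at least $1-2e^{-\zeta}$. Consequently,
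$$
\Big\|\frac1K\sum_kV_k\Big\|\le C\big(\tau+\sqrt{\tau\zeta/m}+\zeta/m\big)\le C(\tau+\zeta/m).
$$
The variables $\pi w(\beta_k)$ lie in $[0,1]$. By Chernoff's bound, $\sum_kw(\beta_k)\ge K/2$ except with probability $e^{-m/4}\le e^{-\zeta}$.

On these events, the weights $\xi_k=w(\beta_k)/\sum_iw(\beta_i)$ are at most $1/m$, and
$$
\Big\|\sum_k\xi_k\mu_k-\nabla A(b_j)\Big\|\le C(\tau+\zeta/m).
$$
A union bound over $j$ costs $3e^{-t}$. Combining this with (7), (8), the net property and Lemma A.3, we obtain a number $h\le C\sqrt r$ such that
$$
\sup_{b\in\mathcal E}\operatorname{dist}(\nabla A(b),H)\le h,\qquad\sup_\Theta\|\nabla\widehat A-\nabla A\|\le h.\tag{10}
$$
Every $b\in\Theta$ equals $\widehat\beta(\nabla\widehat A(b))$. Thus (9) and (10) also give
$$
\sup_{b\in\mathcal E}\operatorname{dist}(b,\widehat\Theta)\le C\sqrt r.\tag{11}
$$

**Step 3: Restricting to $\widehat\Theta$ costs only $Cr$.** Since $F$ is not smooth, approximating $\theta^\star$ within $h$ would only give a cost of order $h$. We choose the approximation so that the cost is of order $h^2$.

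The conjugate $\widehat A^*(\mu)=\max_{\theta\in\Theta}\{\langle\mu,\theta\rangle-\widehat A(\theta)\}$ is differentiable with gradient $\widehat\beta(\mu)$. Let $\widetilde\mu$ minimize $\widehat A^*(\mu)-\langle\mu,\theta^\star\rangle$ over $H$. Put $\widetilde\theta=\widehat\beta(\widetilde\mu)$ and $d=\|\widetilde\theta-\theta^\star\|$. The optimality conditions for $\widetilde\mu$ and $\widetilde\theta$ give, for all $\mu\in H$,
$$
\langle\widetilde\mu-\mu,\widetilde\theta-\theta^\star\rangle\le0,\qquad\langle\nabla\widehat A(\widetilde\theta)-\widetilde\mu,\widetilde\theta-\theta^\star\rangle\le0 .
$$
Add these inequalities, and use (10) and strong convexity. For every $b\in\mathcal E$,
$$
D(\widetilde\theta,b)-D(\theta^\star,b)+\tfrac\lambda2d^2\le\langle\nabla A(\widetilde\theta)-\nabla A(b),\widetilde\theta-\theta^\star\rangle\le2hd.\tag{12}
$$

Choose $s\in(0,1]$ with $sd\le\rho$, and let $b$ be a worst case at $\theta_s=\theta^\star+s(\widetilde\theta-\theta^\star)$. Then $b\in\mathcal E$ and $D(\theta_s,b)\ge F^\star\ge D(\theta^\star,b)$. Convexity implies $D(\widetilde\theta,b)\ge D(\theta^\star,b)$. Hence (12) gives $d\le4h/\lambda\le\rho$.

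A worst case at $\widetilde\theta$ is therefore exposed. Applying (12) to it gives $F(\widetilde\theta)\le F^\star+8h^2/\lambda$. By (9) and the Lipschitz continuity of $\widehat\beta$ and $F$,
$$
\min_{\widehat\Theta}F\le F^\star+Ch^2+C\sqrt{\zeta/n}\le F^\star+Cr.\tag{13}
$$

**Step 4: The second-fold error is free of dimension.** Condition on the populations and the first folds. We have $\log|\widehat\Theta|\le\lceil n/\zeta\rceil\log K\le2n$. The facts in Section A give
$$
\gamma_2(\widehat\Theta)\le C\gamma_2(H_0)\le C\,\mathbb E\max_k\langle g,a_k\rangle\le C\sqrt{\log K},\qquad\gamma_1(\widehat\Theta)\le C\sqrt{n\log K}.
$$
Apply Lemma A.1 to each second fold with $y=\zeta$. Except with probability $e^{-t}$,
$$
\max_k\ \sup_{\theta,b\in\widehat\Theta}|\mathbb G_k(\ell_\theta-\ell_b)|\le C\sqrt{\zeta/n}.
$$
On $\widehat\Theta$, the objective in step 4 of the algorithm is thus within $C\sqrt{\zeta/n}$ of
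$$
G(\theta)=\max_k\Big\{R_k(\theta)-\min_{b\in\widehat\Theta}R_k(b)\Big\}.
$$
This function is $\lambda$-strongly convex on $\Theta$ and satisfies $G\le F$. By (13),
$$
G(\widehat\theta_{\rm anc})\le F^\star+Cr.\tag{14}
$$

**Step 5: Localization.** For $\theta\in\mathbb B(\theta^\star,\rho)$, take a worst case $b$ at $\theta$ and the index $k$ supplied by Lemma D.1. By (11), $\operatorname{dist}(\beta_k,\widehat\Theta)\le C\sqrt r$, so $\min_{\widehat\Theta}R_k\le Cr$. Therefore
$$
F(\theta)-G(\theta)\le C(r+\|\theta-\theta^\star\|^2).
$$
Outside that ball, the same inequality follows from boundedness. Lemma A.2 and (14) now give $F(\widehat\theta_{\rm anc})-F^\star\le Cr$.

The failure probabilities of Lemmas A.3 and D.1 and of Steps 1, 2 and 4 sum to at most $(2+1+1+3+1)e^{-t}=8e^{-t}$. ∎

## F Proofs of the Lower Bounds

Let $e_0,\dots,e_{p-1}$ be the coordinate vectors. A finitely supported $\mathfrak M$ on the unit ball belongs to $\mathcal M_\alpha$ if
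$$
\mathfrak M(\mathbb B(b,r))\ge\min\{r^\alpha,1/8\}\quad\text{for every support point }b\text{ and every }r>0.\tag{15}
$$
Indeed, the regret is $6$-Lipschitz in $\beta$, which verifies Condition 1 for $s\le1/8$. It is at most $9$, which handles $s>1/8$.

We prove the three terms of Theorem 6(a) separately. The largest is at least one third of their sum. The testing inequalities used below are standard [7, 26].

### F.1 The Dimension Term

Let $h^{2+\alpha}=c_0\min\{1,p/(nK)\}$, where $c_0\le1/8$ is small enough that $\pi=h^\alpha\le1/2$. Take a $1/4$-separated subset $V$ of the unit ball with $|V|\ge4^p$. For $v\in V$, the meta-distribution
$$
\mathfrak M_v=(1-\pi)\delta_0+\pi\delta_{hv}
$$
satisfies (15), and its excess regret is at least $\|\theta-hv/2\|^2$.

Even if the mixture labels are revealed, the Kullback–Leibler divergence between any two of these experiments is at most $2K\pi nh^2\le p/4$. By Fano's inequality, any test of $v$ has average error probability at least
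$$
1-\frac{p/4+\log2}{p\log4}\ge\frac12 .
$$
The points $hv/2$ are $h/8$-separated. So for some $v$, the excess regret is at least $h^2/256$ with probability at least $1/2$.

### F.2 The Unseen-Population Term

Put
$$
N=\min\{p-1,\lfloor K^{1/(\alpha+3)}\rfloor\},\qquad\eta=\frac{\log(2N)}{4K},\qquad\Delta=\eta^{1/\alpha},\qquad a=\sqrt{N\Delta}.
$$
For a sign vector $s\in\{\pm1\}^N$, give mass $\eta$ to each of the $2N$ *light* points
$$
\pm(\tfrac12+\Delta)e_0+s_jae_j,\qquad1\le j\le N .
$$
Spread the remaining mass equally over the $4N$ *heavy* points $\pm\frac12e_0\pm ae_j$.

Since $N^{\alpha+2}\eta\to0$ as $K\to\infty$, for large $K$ all points lie in the unit ball, $\Delta\le a$, and each heavy point has mass at least $1/(8N)\ge(3a)^\alpha$. Now consider a ball of radius $r$ about a support point.

- If $r<\Delta$, its mass is at least $\min\{\eta,(3a)^\alpha\}=\Delta^\alpha$.
- If $\Delta\le r<3a$, it contains a heavy point.
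- If $r\ge3a$, it contains all heavy points on one side, whose mass is at least $1/4$.

Thus (15) holds.

Write $\Delta'=\Delta+\Delta^2$. The parameter $\theta=\sum_js_j\Delta'e_j/(4a)$ has $\|\theta\|^2\le\Delta'/8$. Its regret on every support point is at most $\frac14+a^2+\frac12\Delta'+\|\theta\|^2$. Therefore
$$
F^\star\le\tfrac14+a^2+\tfrac58\Delta' .
$$
On the other hand, if $s_j\theta_j\le0$ for some $j$, averaging the regrets at the two light points with index $j$ gives $F(\theta)\ge\frac14+a^2+\Delta'$. One wrong sign thus costs at least $3\Delta/8$.

Draw $s$ uniformly, and reveal all $\beta_k$ to the estimator. Let $U$ count the indices $j$ for which neither light point is observed. Then
$$
\mathbb EU=N(1-2\eta)^K\ge Ne^{-4K\eta}=1/2 .
$$
Since $1-4\eta\le(1-2\eta)^2$, we have $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$. Hence $\Pr(U>0)\ge1/3$. Given the observations, the sign of the first unobserved index is uniform. With probability at least $1/6$, the excess regret is therefore at least
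$$
3\Delta/8\ge c\,\{\log(p\wedge K)/K\}^{1/\alpha}.
$$

### F.3 The Sampling Term

We use moment matching, as in [5, 17]. All coefficients have the form $ze_0$. Let
$$
m=\lfloor(\alpha/10)\log n\rfloor,\qquad b=\sqrt{\kappa m/n},
$$
where $0<\kappa\le1/(2e)$ is chosen below. Since $K_0\le K\le n^q$, we may take $n$ large. Put $z_i=\frac12-ib/m$ for $0\le i\le m$, and $z_*=\frac12+b$. The Lagrange polynomials $L_i$ for the nodes $z_i$ satisfy
$$
\sum_i|L_i(z_*)|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}\le(4e)^m\le n^{\alpha/4}.
$$
Let $\mathfrak M_0$ put mass $1/2$ at $-1/2$ and mass $1/(2m+2)$ at each $z_i$. With $\pi=(2b)^\alpha$, define
$$
\mathfrak M_1=\mathfrak M_0+\pi\Big\{\delta_{z_*}-\sum_iL_i(z_*)\delta_{z_i}\Big\}.
$$
For large $n$, we have $\pi n^{\alpha/4}\le1/(4m+4)$. Both measures are then probability measures, and all their atoms have mass at least $\pi$. The cluster near $1/2$ has mass $1/2$ and diameter at most $2b$. Hence both satisfy (15).

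The signed measure $\varsigma=\mathfrak M_1-\mathfrak M_0$ has total variation norm at most $1$ and annihilates all polynomials of degree at most $m$. Within one sample,
$$
n^{-1/2}\sum_i(X_i^\top e_0)Y_i\sim\mathcal N(\sqrt n\,z,1)
$$
is sufficient for $z$. Put $y=\sqrt n(z-\frac12)$, so that $y^2\le\kappa m$ on the support of $\varsigma$. By Cauchy–Schwarz and the Hermite expansion of the Gaussian density, the squared $L^1$ distance between the two laws of this statistic is at most
$$
\sum_{j>m}\frac{(\int y^j\,d\varsigma)^2}{j!}\le\sum_{j>m}\frac{(\kappa m)^j}{j!}\le(e\kappa)^m .
$$
The total variation distance between the full experiments is at most $K(e\kappa)^{m/2}$. As $K\le n^q$, a sufficiently small $\kappa=\kappa(\alpha,q)$ makes this at most $1/2$.

The excess regret is at least $|e_0^\top\theta|$ under $\mathfrak M_0$, and at least $|e_0^\top\theta-b/2|$ under $\mathfrak M_1$. Under one of the two, it is at least $b/4\ge c\sqrt{\log K/n}$ with probability at least $1/4$. This completes the proof of Theorem 6(a). ∎

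### F.4 Proof of Theorem 6(b)

For the term $p/n$, repeat Section F.1 with $\beta_1=hv$, $\beta_2=\dots=\beta_K=0$ and $h^2=\frac18\min\{1,p/n\}$. The divergence is at most $2nh^2\le p/4$, and the rest is unchanged.

For the other term, let the null have $\beta_1=-e_0/2$ and $\beta_k=e_0/2$ for $k\ge2$. Under the alternative, move one uniformly chosen $\beta_k$, $k\ge2$, to $(\frac12+b)e_0$, where
$$
b=\min\Big\{\frac12,\sqrt{\frac{\log(K-1)}{2n}}\Big\}.
$$
The $\chi^2$ divergence of this mixture from the null is $(e^{nb^2}-1)/(K-1)\le1$, so their total variation distance is at most $1/2$. The last paragraph of Section F.3, applied to $\mathcal R_{\rm post}$, gives an excess regret of at least $b/4$ with probability at least $1/4$. ∎

### F.5 Proof of Proposition 7

By the Gilbert–Varshamov bound [18], there is a set $\Theta\subseteq\{0,1\}^N$ of at least $e^{N/8}$ words with pairwise Hamming distances at least $N/4$. Put $\pi=N/(100K)$ and $\epsilon=(\pi/4)^{1/\alpha}$.

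For an unknown $v\in\Theta$, draw a population as follows. With probability $\pi$, it is the point mass at $(i,v_i)$, with $i$ uniform on $\{1,\dots,N\}$ and loss $\ell_\theta(i,y)=\epsilon\mathbf 1\{\theta_i\ne y\}$. Otherwise it is the point mass at a dummy observation with zero loss.

There is no sampling error, and $F(\theta)=\epsilon\mathbf 1\{\theta\ne v\}$. Each $\theta\ne v$ attains regret $\epsilon$ on mass at least $\pi/4$, so the profile condition holds with $\nu=1$. The class has at most $2^N$ members with values in $[0,1]$, so its bracketing entropy at scale $r\le2$ is at most $N\log(2/r)$.

For uniform $v$, the mutual information between $v$ and the data is at most $K\pi\log2\le N/100$. By Fano's inequality, an estimator differs from $v$ with probability at least
$$
1-\frac{N/100+\log2}{N/8}\ge\frac12 .
$$
On that event, its excess regret is $\epsilon=(N/(400K))^{1/\alpha}$. ∎
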